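\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\priv}{\theta^{\mathrm{priv}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{A Short Proof of the Sensitivity Bound for\\ Differentially Private Two-Stage Empirical Risk Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Objective perturbation protects a convex estimator by adding a random linear term to its objective. Lee and Chen bound the privacy loss of this mechanism when the sample weights depend on the data. We give a short proof based on a single change of variables in the space of noise vectors. It treats constraints, nonsmooth regularizers and Hessians of any rank at once, with no smoothing, passage to the limit or determinant perturbation inequality. For Gamma noise we obtain their bound in full, with a smaller constant. Their Gaussian bound is false as printed, because one factor $W_1$ must be squared. We give a counterexample and prove the corrected bound for all parameters. We also recover the printed bound, and the noise calibration derived from it, in explicit ranges that cover the usual privacy budgets.
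\end{abstract}

\section{Introduction}

\subsection{Objective Perturbation and Data-Dependent Weights}

Differential privacy (DP) asks that replacing one record have little effect on the law of a released statistic \cite{dmns}. For convex \emph{empirical risk minimization} (ERM), it can be achieved by \emph{objective perturbation}, which adds a ridge penalty and a random linear term before minimizing \cite{cms,kst}.

Lee and Chen \cite{lc} study this mechanism for \emph{two-stage ERM} (2ERM), in which the data first determine sample weights and then enter a weighted ERM problem. Their motivation is the estimation of \emph{individualized treatment rules} (ITRs) with covariate balancing weights. In this setting one record can move all $n$ weights. Their main theorem \cite[Theorem 3.1]{lc} bounds the resulting privacy loss by two summaries, $W_1$ and $W_2$, of that movement. The purpose of this paper is to give a short proof of that theorem.

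\subsection{A Change of Variables in Noise Space}

The usual analysis compares the densities of the estimator under two neighboring datasets. With a constraint or a nonsmooth regularizer, these densities need not exist. For example, an estimator confined to an $L_1$-ball has atoms at the vertices. One therefore proves the bound for smooth unconstrained problems and then extends it by approximation.

We avoid the density of the estimator altogether. Write the two objectives as $F+G$ and $F+G'$, where $F$ holds everything they share, including the regularizer and the constraint. The remainders $G$ and $G'$ are smooth and convex. If $u(z)$ minimizes $F+\langle z,\cdot\rangle$, then the noise vectors
\[
T(z)=z-\nabla G(u(z))\qquad\text{and}\qquad T'(z)=z-\nabla G'(u(z))
\]
produce the same output $u(z)$ on the two datasets. Although $u$ may collapse an open set to a point, $T$ and $T'$ are always Lipschitz bijections of $\R^p$. The gradient bound keeps them close to each other, and the Hessian bound keeps their Jacobians close to one. These two facts give the theorem.

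\subsection{Contributions}

\begin{enumerate}[label=(\roman*),itemsep=0.1cm]
\item \textbf{A direct proof of the sensitivity bound (Theorem~\ref{thm:main}).} The proof applies one short lemma to each dataset. It shows that a single quantity $m\le\min\{W_1/2,\,W_2/\sqrt2\}$, the weight that the datasets do not share, controls both terms of the bound.

\item \textbf{A necessary correction for Gaussian noise (Proposition~\ref{prop:printed}).} Our Gaussian exponent contains $\zeta^2W_1^2/(2\sigma^2)$ where \cite{lc} has $\zeta^2W_1/(2\sigma^2)$. The printed version already fails for a linear loss in dimension one. We prove it under an explicit condition on the noise level.

\item \textbf{Privacy calibrations (Corollary~\ref{cor:dp}).} The Gamma calibration of \cite[Theorem 3.2]{lc} follows for every $\varepsilon$. The Gaussian calibration follows unchanged in a range that includes all $\varepsilon\le p+2\log\delta^{-1}$, and for every $\varepsilon$ after a small adjustment.
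\end{enumerate}

\section{Background and Related Work}

\subsection{Differential Privacy}

Two datasets $\D=(d_1,\dots,d_n)$ and $\D'=(d_1',\dots,d_n')$ are \emph{neighbors} if there is an index $k$ such that $d_i=d_i'$ for all $i\ne k$.

\begin{definition}[Differential Privacy]
A mechanism $\mathcal M$ is \emph{$(\varepsilon,\delta)$-DP} if
$\P(\mathcal M(\D)\in B)\le e^{\varepsilon}\,\P(\mathcal M(\D')\in B)+\delta$
for all neighbors $\D,\D'$ and all measurable $B$. It is \emph{$\varepsilon$-DP} if this holds with $\delta=0$.
\end{definition}

\subsection{Privacy Proofs for Objective Perturbation}

Chaudhuri, Monteleoni and Sarwate \cite{cms} treat smooth unconstrained problems. They recover the noise from the output through the optimality condition, and split the likelihood ratio into a ratio of noise densities and a ratio of Jacobians. We keep this splitting.

Kifer, Smith and Thakurta \cite{kst} reach nonsmooth regularizers and constraints by \emph{successive approximation}. They mollify the regularizer, replace the constraint by penalties, prove convergence of the minimizers in each case, and show that privacy passes to the limit. Recent work still takes this route; see Cortild and Cartis \cite{cc} on quadratic perturbations.

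For data-dependent weights and Hessians of arbitrary rank, Lee and Chen \cite{lc} report using a determinant perturbation inequality for weighted sums of positive semidefinite matrices. The version of their paper available to us omits the proofs. Our point of comparison is therefore the method of \cite{cms,kst} combined with such an inequality, which is the simplest earlier route we know. The proof below removes that inequality, both approximation steps and the limit theorem. In exchange, it uses the textbook change-of-variables formula for Lipschitz maps in place of the one for $C^1$ maps.

\subsection{Related Work on the Ingredients of the Proof}

Several of our ingredients have precedents. Watkins and Arora \cite{wa}, for instance, compare two Hessians with their common part in smooth generalized linear models. Neel, Roth, Vietri and Wu \cite{nrvw} pair noise vectors that yield the same minimizer over a discrete domain. In selective inference, Tian Harris et al.\ \cite{tian} change variables from the noise to a pair consisting of a solution and a subgradient, and their Jacobian involves the curvature of the penalty. Our variable $z$ parametrizes such pairs in the manner of Minty \cite{minty}, and no curvature needs to be computed. What we add is to take this parametrization for the \emph{shared} objective, so that one set of coordinates serves both datasets.

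For Gaussian noise, Redberg, Koskela and Wang \cite{rkw} point out that the gradient difference depends on the noise and cannot be treated as a fixed direction. Like their Theorem E.1, our argument uses the norm of the noise. The tail estimate is that of Laurent and Massart \cite{lm}, and we include its proof. Proposition~\ref{prop:printed}(ii) also borrows the idea, used in \cite{rkw}, of integrating the excess privacy loss.

\section{Statement of Results}

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_1$ for the $L_1$-norm and $\|\cdot\|_0$ for the number of nonzero coordinates. Also, $a\wedge b=\min\{a,b\}$ and $a_+=\max\{a,0\}$. The symbol $\preceq$ denotes the positive semidefinite order.

\subsection{Problem Formulation}\label{sec:setup}

The setting is that of \cite{lc}. Let $\Theta\subseteq\R^p$ be nonempty, closed and convex. Let the regularizer $R$ be convex, finite and lower semicontinuous on $\Theta$. Each loss $\ell(\cdot\,;d)$ is convex and twice continuously differentiable on an open convex set containing $\Theta$.

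The first stage maps $\D$ to nonnegative weights $w=(w_1,\dots,w_n)$ with sum $n$. We use nothing else about it. Given $\gamma>0$ and a noise vector $b$, the second stage releases
\begin{equation}\label{eq:mech}
\priv=\argmin_{\theta\in\Theta}\Big\{\frac1n\sum_{i=1}^n w_i\,\ell(\theta;d_i)+R(\theta)+\frac\gamma2\|\theta\|^2+\frac{\langle b,\theta\rangle}{n}\Big\}.
\end{equation}
\emph{Gamma noise} has density proportional to $e^{-\beta\|b\|}$, and \emph{Gaussian noise} has law $\mathcal N(0,\sigma^2I)$.

Fix datasets $\D,\D'$ that agree outside an index $k$. Denote their weights by $w,w'$ and the corresponding laws of $\priv$ by $P,P'$. We assume that
\begin{equation}\label{eq:bounds}
\|\nabla\ell(\theta;d)\|\le\zeta\quad\text{and}\quad\tr\nabla^2\ell(\theta;d)\le\lambda
\qquad\text{for all }\theta\in\Theta,\ d\in\D\cup\D'.
\end{equation}
The bounds of \cite{lc} are expressed through
\begin{align*}
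W_1&=\|w-w'\|_1+2\max_i\,(w_i\wedge w_i'),\\
W_2&=\sqrt{\big(\|w-w'\|^2+2\max_i w_iw_i'\big)\big(1+\|w-w'\|_0\big)},\\
L&=\sqrt{\big(\sqrt p+\sqrt{\log\delta^{-1}}\big)^2+\log\delta^{-1}}.
\end{align*}
We take $\delta\in(0,1)$, since a bound with additive error $\delta\ge1$ is trivial. Finally, define the \emph{unshared weight}
\[
m=n-\sum_{i\ne k}(w_i\wedge w_i').
\]

\subsection{General Results on Sensitivity and Privacy}

\begin{theorem}[Sensitivity Bound for Private 2ERM]\label{thm:main}
In the setting of Section~\ref{sec:setup}, we have $2m\le W_1$ and $\sqrt2\,m\le W_2$. Put $\tau=\lambda m/(\gamma n)$, and let $B\subseteq\R^p$ be a Borel set.
\begin{enumerate}[label=\textup{(\roman*)}]
\item With \textbf{Gamma noise},
\[
P(B)\le\exp(2\beta\zeta m+\tau)\,P'(B)\le\exp\Big(\beta\zeta W_1+\frac{\lambda}{\gamma n}W_2\Big)P'(B).
\]
\item With \textbf{Gaussian noise} and $\mu=2\zeta m/\sigma$,
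\begin{align*}
P(B)&\le\exp\Big(\mu L+\frac{\mu^2}2+\tau\Big)P'(B)+\delta\\
&\le\exp\Big(\frac{2\zeta\sigma LW_1+\zeta^2W_1^2}{2\sigma^2}+\frac{\lambda}{\gamma n}W_2\Big)P'(B)+\delta.
\end{align*}
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:main}. Part (i) contains \cite[Theorem 3.1(i)]{lc}. Part (ii) differs in one term from \cite[Theorem 3.1(ii)]{lc}, which asserts that
\begin{equation}\label{eq:printed}
P(B)\le\exp\Big(\bar\rho W_1+\frac{\lambda}{\gamma n}W_2\Big)P'(B)+\delta,
\qquad \bar\rho=\frac{2\zeta\sigma L+\zeta^2}{2\sigma^2}.
\end{equation}
We do not prove \eqref{eq:printed} for all parameters, because it is false in that generality. The next result shows this, and also shows that a failure requires weak privacy parameters.

\begin{prop}[The Printed Gaussian Bound]\label{prop:printed}
Consider Gaussian noise.
\begin{enumerate}[label=\textup{(\roman*)}]
\item For every $n$ and every $\delta<1/2$, inequality \eqref{eq:printed} fails for an instance with $p=1$ and unit weights. Moreover, the term $\mu^2/2$ in Theorem~\ref{thm:main}\textup{(ii)} cannot be replaced by $c\mu^2$ with a constant $c<1/2$.
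\item Put $a=\mu L$, so that $a\le\bar\rho W_1$. If
\begin{equation}\label{eq:range}
a\big(e^{a/2-1}+\tfrac12\big)\le L^2-p,
\end{equation}
then $P(B)\le e^{a+\tau}P'(B)+\delta$ for every Borel set $B$, and hence \eqref{eq:printed} holds. In particular, \eqref{eq:printed} holds whenever $\delta\le1/2$ and $\bar\rho W_1\le2$.
\end{enumerate}
\end{prop}

The calibration that \cite{lc} derives from \eqref{eq:printed} can be justified for much larger budgets, because the factor $\sqrt2$ gained in Theorem~\ref{thm:main} pays for the missing term.

\begin{corollary}[Noise Calibration for Private 2ERM]\label{cor:dp}
Suppose that \eqref{eq:bounds} holds for all feasible records. Let $\overline W_1,\overline W_2$ be the suprema of $W_1,W_2$ over all neighbors, and let $\gamma\ge2\lambda\overline W_2/(\varepsilon n)$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item With Gamma noise, \eqref{eq:mech} is $\varepsilon$-DP if $1/\beta\ge2\zeta\overline W_1/\varepsilon$.
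\item With Gaussian noise, \eqref{eq:mech} is $(\varepsilon,\delta)$-DP under either of the following conditions:
\[
\textup{(a)}\ \ \sigma\ge\frac{\zeta\overline W_1}{\varepsilon}\big(L+\sqrt{L^2+\varepsilon}\big);
\qquad\quad
\textup{(b)}\ \ \sigma\ge\frac{2\zeta L\overline W_1}{\varepsilon}\ \text{ and }\ \varepsilon\le L^2.
\]
\end{enumerate}
\end{corollary}

Proposition~\ref{prop:printed} and Corollary~\ref{cor:dp} are proved in Appendix~\ref{app:further}. The Gaussian noise level in \cite[Theorem 3.2]{lc} is (a) with $\varepsilon/\overline W_1$ in place of $\varepsilon$ under the root, so it satisfies (b) whenever $\varepsilon\le L^2$. For $\delta\le1/400$ we have $L^2>2\log400>11$. The correction therefore does not affect the calibration formula at the budgets $\varepsilon\le10$ tabulated in \cite{lc}.

\subsection{Example: ITR Learning}

For ITR learning, \cite{lc} uses records $(x,A,y)$ with $A\in\{0,1\}$, $\|x\|\le M$ and $|y|\le M'$. The loss is $(2y(2A-1)-x^\top\theta)^2$ on the ball $\Theta=\{\|\theta\|_1\le\lambda_1\}$. Its gradient has norm at most $2M(2M'+M\lambda_1)$, and its Hessian is $2xx^\top$. Theorem~\ref{thm:main} thus applies directly, despite the constraint, with $\zeta=4MM'+2M^2\lambda_1$ and $\lambda=2M^2$.

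\section{Discussion}

The proof rests on the fact that all nonsmooth terms are common to the two datasets. Once they are placed in $F$, they affect the Jacobians only through a matrix between $0$ and $I/(n\gamma)$, and we never need to identify that matrix. The weights enter only through $m$, so a bound on $m$ is all that the privacy analysis requires of the first stage. We have not examined the weight stability and utility results of \cite{lc}, which are separate from the theorem treated here.

\appendix

\section{Proofs of the Key Lemma and the Main Theorem}\label{app:main}

We use two textbook facts.

\begin{enumerate}[label=(F\arabic*),leftmargin=1.2cm]
\item Let $F:\R^p\to(-\infty,\infty]$ be proper, lower semicontinuous and $\kappa$-strongly convex, with $\kappa>0$. Then $F+\langle z,\cdot\rangle$ has a unique minimizer $u(z)$, characterized by $-z\in\partial F(u(z))$. The map $u$ is $(1/\kappa)$-Lipschitz and is the gradient of the concave function $z\mapsto\min_\theta\{F(\theta)+\langle z,\theta\rangle\}$. See \cite[Propositions 11.3 and 12.60]{rw}.

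\item A Lipschitz map $T:\R^p\to\R^p$ is differentiable almost everywhere. If it is bijective, then $\int g(b)\,db=\int g(T(z))\,|\det DT(z)|\,dz$ for every Borel function $g\ge0$. See \cite[Sections 3.1.2 and 3.3.3]{eg}.
\end{enumerate}

\begin{lemma}[Change of Variables in Noise Space]\label{lem:key}
Let $F$ and $u$ be as in \textup{(F1)}, with $F=\infty$ outside $\Theta$. Let $G$ be convex and $C^2$ on an open convex set containing $\Theta$, with $\tr\nabla^2G\le\Lambda$ on $\Theta$. Put
\[
\hat\theta(b)=\argmin_{\theta\in\Theta}\{F(\theta)+G(\theta)+\langle b,\theta\rangle\},
\qquad T(z)=z-\nabla G(u(z)).
\]
Then $T$ is a Lipschitz bijection of $\R^p$, $\hat\theta\circ T=u$, and $1\le\det DT\le e^{\Lambda/\kappa}$ almost everywhere.
\end{lemma}

\begin{proof}
Since $G$ is smooth, the optimality condition for $\hat\theta(b)$ is $-b-\nabla G(\theta)\in\partial F(\theta)$. Thus, for $\theta\in\Theta$,
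\begin{equation}\label{eq:opt}
\theta=\hat\theta(b)\iff\theta=u\big(b+\nabla G(\theta)\big).
\end{equation}
Taking $\theta=u(z)$ and $b=T(z)$ gives $\hat\theta(T(z))=u(z)$. Hence $T(z)$ determines $u(z)$, and with it $z=T(z)+\nabla G(u(z))$, so $T$ is injective. Given $b$, the point $z=b+\nabla G(\hat\theta(b))$ has $u(z)=\hat\theta(b)$ by \eqref{eq:opt}. Then $T(z)=b$, so $T$ is surjective. It is Lipschitz because $u$ is Lipschitz with values in the convex set $\Theta$, on which $0\preceq\nabla^2G\preceq\Lambda I$.

By (F2), $u$ is differentiable at almost every $z$. At such a point, $S=-Du(z)$ is the second derivative of a convex function with $(1/\kappa)$-Lipschitz gradient. So $S$ is symmetric and $0\preceq S\preceq I/\kappa$. With $H=\nabla^2G(u(z))$, the chain rule gives
\[
DT(z)=I+HS.
\]
The eigenvalues $s_1,\dots,s_p$ of $HS$ are those of $H^{1/2}SH^{1/2}$, which lies between $0$ and $H/\kappa$. They are therefore nonnegative with sum at most $\Lambda/\kappa$, and $1\le\prod_j(1+s_j)\le e^{\Lambda/\kappa}$.
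\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{The shared objective.} Put $c_i=w_i\wedge w_i'$ for $i\ne k$, and $c_k=0$. Define
\[
F=\sum_ic_i\,\ell(\cdot\,;d_i)+nR+\frac{n\gamma}2\|\cdot\|^2\ \text{ on }\Theta,\qquad F=\infty\ \text{ elsewhere},
\]
\[
G=\sum_i(w_i-c_i)\,\ell(\cdot\,;d_i),\qquad G'=\sum_i(w_i'-c_i)\,\ell(\cdot\,;d_i').
\]
After multiplication by $n$, the objectives \eqref{eq:mech} for $\D$ and $\D'$ are $F+G+\langle b,\cdot\rangle$ and $F+G'+\langle b,\cdot\rangle$. In each of $G$ and $G'$, the coefficients are nonnegative and sum to $m$. Lemma~\ref{lem:key} therefore applies to both, with $\kappa=n\gamma$, $\Lambda=\lambda m$ and the same map $u$. By the lemma and \eqref{eq:bounds}, the resulting maps $T,T'$ and their Jacobian determinants $J,J'$ satisfy
\begin{equation}\label{eq:compare}
\|T-T'\|\le2\zeta m,\qquad J\le e^{\tau}\le e^\tau J'\qquad\text{almost everywhere}.
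\end{equation}
Let $f$ be the density of the noise. Substituting $b=T(z)$ and $b=T'(z)$ by (F2) gives two integrals over the same set:
\begin{equation}\label{eq:laws}
P(B)=\int_{u^{-1}(B)}f(T(z))\,J(z)\,dz,\qquad P'(B)=\int_{u^{-1}(B)}f(T'(z))\,J'(z)\,dz.
\end{equation}

\smallskip\noindent\textbf{Gamma noise.} By \eqref{eq:compare} and the triangle inequality, $f(T)J\le e^{2\beta\zeta m+\tau}f(T')J'$. Integration gives the first inequality in (i).

\smallskip\noindent\textbf{Gaussian noise.} By \eqref{eq:compare}, $\|T'\|\le\|T\|+\sigma\mu$, and so
\begin{equation}\label{eq:gauss}
f(T)J\le\exp\Big(\frac{\mu\|T\|}{\sigma}+\frac{\mu^2}2+\tau\Big)f(T')J'.
\end{equation}
The part of the first integral in \eqref{eq:laws} where $\|T\|\le\sigma L$ is thus at most $e^{\mu L+\mu^2/2+\tau}P'(B)$. By (F2), the rest is at most $\P(\chi>L)$, where $\chi=\|b\|/\sigma$.

To bound this tail, put $x=\log\delta^{-1}$ and $t=(1-p/L^2)/2\in(0,1/2)$. We have $L^2/p=1+2\sqrt{x/p}+2x/p\le e^{2\sqrt{x/p}}$ and $tL^2=\sqrt{px}+x$. Since $\E e^{t\chi^2}=(1-2t)^{-p/2}$,
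\begin{equation}\label{eq:mgf}
\E\,e^{t(\chi^2-L^2)}=(L^2/p)^{p/2}\,e^{-\sqrt{px}-x}\le\delta.
\end{equation}
Markov's inequality gives $\P(\chi>L)\le\delta$, which proves the first inequality in (ii).

\smallskip\noindent\textbf{The weights.} Adding the coefficients of $G$ and $G'$ gives
\[
2m=w_k+w_k'+\sum_{i\ne k}|w_i-w_i'|=\|w-w'\|_1+2(w_k\wedge w_k')\le W_1.
\]
The second expression has at most $2+\|w-w'\|_0$ nonzero terms, and their squares sum to $\|w-w'\|^2+2w_kw_k'$. The Cauchy--Schwarz inequality therefore gives $4m^2\le2W_2^2$. These two bounds yield the remaining inequalities.
\end{proof}

\section{Proofs for the Printed Gaussian Bound and the Calibrations}\label{app:further}

\begin{proof}[Proof of Proposition~\ref{prop:printed}]
(i) Take $\Theta=[-1,1]$, $R=0$, $\gamma=1/n$, unit weights, and $\ell(\theta;d)=d\theta$ for $|d|\le1$. Let $\D=(-1,0,\dots,0)$ and $\D'=(1,0,\dots,0)$. Then \eqref{eq:bounds} holds with $\zeta=1$ and $\lambda=0$, and we have $m=1$, $W_1=2$ and $\mu=2/\sigma$. The output is the projection of $-d_1-b$ onto $[-1,1]$. For $B=\{1\}$,
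\[
P(B)=\P(b\le0)=\tfrac12,\qquad P'(B)=\P(b\le-2)\le e^{-\mu^2/2}.
\]
A bound with exponent $\mu L+c\mu^2$ would give
\[
\tfrac12\le\exp\big(\mu L-(\tfrac12-c)\mu^2\big)+\delta.
\]
If $c<1/2$ and $\delta<1/2$, this is false for all large $\mu$. The exponent in \eqref{eq:printed} equals $\mu L+\mu^2/4$, so \eqref{eq:printed} fails for all small $\sigma$. For example, with $\delta=e^{-1}$ and $\sigma=1/10$ it would give $1/2\le e^{-55}+e^{-1}$.

\smallskip
(ii) If $a=0$, the claim is Theorem~\ref{thm:main}(ii), so let $a>0$. Keep the notation of Appendix~\ref{app:main}, and put $r=L-\mu/2$ and $y=\mu(\|T\|/\sigma-r)$. Then \eqref{eq:gauss} reads $e^{-y}f(T)J\le e^{a+\tau}f(T')J'$. Since $1\le e^{-y}+y_+$, we get
\[
f(T)J\le e^{a+\tau}f(T')J'+y_+\,f(T)J.
\]
Integrating over $u^{-1}(B)$ and applying (F2) to the last term gives
\[
P(B)\le e^{a+\tau}P'(B)+\mu\,\E(\chi-r)_+.
\]
By \eqref{eq:range} and $t<1/2$, we have $2trL=L^2-p-ta\ge ae^{a/2-1}$, and in particular $r>0$. Using $s_+\le e^{ts-1}/t$ and $r^2\ge L^2-a$, we obtain
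\[
\mu(\chi-r)_+\le\frac{\mu}{2r}(\chi^2-r^2)_+\le\frac{a\,e^{ta-1}}{2trL}\,e^{t(\chi^2-L^2)}\le e^{t(\chi^2-L^2)}.
\]
By \eqref{eq:mgf}, the right side has mean at most $\delta$. This proves the claimed bound, which implies \eqref{eq:printed} because $a\le\bar\rho W_1$ and $m\le W_2$. Finally, if $a\le2$ and $\delta\le1/2$, the left side of \eqref{eq:range} is at most $3$, while $L^2-p\ge2\sqrt{\log2}+2\log2>3$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:dp}]
For any neighbors, Theorem~\ref{thm:main} gives $2m\le\overline W_1$ and $\tau\le\varepsilon/(2\sqrt2)<3\varepsilon/8$. It suffices to bound the rest of the exponent by $5\varepsilon/8$.

For Gamma noise, $2\beta\zeta m\le\varepsilon/2$. For Gaussian noise under (a), we have $\mu\le\sqrt{L^2+\varepsilon}-L$, so $\mu L+\mu^2/2\le\varepsilon/2$. Under (b), we have $\mu\le\varepsilon/(2L)$, so $\mu L+\mu^2/2\le\varepsilon/2+\varepsilon^2/(8L^2)\le5\varepsilon/8$.
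\end{proof}

\end{document}
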